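# A RANDOMIZED ELEMENTARY ALGORITHM FOR CONIC LINEAR SYSTEMS WITH COMPLEXITY LINEAR IN THE CONDITION NUMBER OF EVERY BLOCK-MONOTONE NORM

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the conic linear system
$$(\mathrm{FP}_d):\qquad b-Ax\in C_Y,\quad x\in C_X,$$
with data $d=(A,b)$, with $n$ variables, and with residuals measured in the Euclidean norm $|\cdot|$. Epelman and Freund resolve this system by an elementary algorithm whose complexity is essentially quadratic in $\mathcal C(d)/\beta$. Here $\mathcal C(d)$ is Renegar's condition number, and $\beta\le1$ depends on $C_X$ and on the norm chosen for the variables.

We assume that $C_X$ is a product of one or more closed convex cones, and that one can project onto these cones and onto the closed convex cone $C_Y$. For $0<\epsilon\le|b|$, our randomized algorithm finds an $\epsilon$-solution of a feasible system in an expected number
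$$O\big(\mathcal C(d)\ln^{9/2}(2n)\ln(2|b|/\epsilon)\big)$$
of steps. Each step consists of a few matrix-vector products and projections. If the factors of $C_X$ are pointed, with known interior dual directions of width at least $\beta_0$, the algorithm resolves an infeasible system in an expected number $O(\mathcal C(d)\ln^{9/2}(2n)\ln(2n/\beta_0))$ of steps.

The algorithm is not given a norm on the variables. Its bounds hold simultaneously for all norms that are monotone in the Euclidean lengths of the blocks. For the nonnegative orthant these are all the absolute norms, including every $L_p$ norm under every column scaling.

**AMS Subject Classification:** 90C05, 90C25, 90C60

**Keywords:** Conic Linear Systems, Conditioning, Elementary Algorithms, Acceleration

## 1 Introduction

This paper is about resolving, by elementary means, the conic linear system
$$(\mathrm{FP}_d):\qquad b-Ax\in C_Y,\quad x\in C_X. \tag{1}$$
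The closed convex cones $C_X$ and $C_Y$ lie in spaces $X$ and $Y$ of dimensions $n$ and $m$. The space $Y$ is Euclidean, and $|\cdot|$ always denotes a Euclidean norm. An *$\epsilon$-solution* is a point $x\in C_X$ with $\operatorname{dist}(b-Ax,C_Y)\le\epsilon$. To *resolve* (1) is to produce either an $\epsilon$-solution or a solution of
$$(\mathrm{FA}_d):\qquad A^ts\in C_X^*,\quad s\in C_Y^*,\quad b^ts<0, \tag{2}$$
which proves that (1) is infeasible. We take $0<\epsilon\le|b|$ throughout.

A norm $\|\cdot\|$ on $X$ determines an operator norm $\|A\|$ and the data norm $\|d\|=\max\{\|A\|,|b|\}$. Let $\rho(d)$ be the distance from $d$ to the data of opposite feasibility status. Renegar's condition number [23] is $\mathcal C(d)=\|d\|/\rho(d)$. For a regular cone $C_X$, Epelman and Freund [8, Theorem 6.3] show that a generalization of von Neumann's algorithm resolves (1) in
$$O\left(\frac{\mathcal C(d)^2}{\beta^2}\ln\frac{2\,\mathcal C(d)|b|}{\epsilon}\right)\qquad\text{or}\qquad O\left(\frac{\mathcal C(d)^2}{\beta^2}\right) \tag{3}$$
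iterations, according as (1) is feasible or not. Here $\beta$ is the largest number for which some $\bar u$ of dual norm one satisfies $\bar u^tx\ge\beta\|x\|$ on $C_X$. For the nonnegative orthant with the $L_p$ norm, $1/\beta=n^{1-1/p}$.

The norm on $X$ appears in neither (1) nor (2), nor in the definition of an $\epsilon$-solution. Yet it can change $\mathcal C(d)$ by an arbitrary factor, and the best choice depends on the data. We develop an algorithm, NFCLS (Norm-Free Conic Linear System), that makes no such choice.

Suppose that $C_X=C_1\times\dots\times C_N$. Call a norm *block-monotone* if $|x_i|\le|x_i'|$ for all $i$ implies $\|x\|\le\|x'\|$. An *elementary step* consists of $O(1)$ products with $A$ and $A^t$, $O(1)$ Euclidean projections onto $C_X$ and $C_Y$, and $O(m+n)$ scalar operations. Theorem 6.3 bounds the expected number of elementary steps of NFCLS by
$$O\left(\mathcal C(d)\ln^{9/2}(2n)\ln\frac{2|b|}{\epsilon}\right)\qquad\text{or}\qquad O\left(\mathcal C(d)\ln^{9/2}(2n)\ln\frac{2n}{\beta_0}\right) \tag{4}$$
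in the two cases, for every block-monotone norm at once. The second bound requires pointed factors $C_i$ and a known width $\beta_0$, which can be taken at least as large as $\beta$ (Assumption 3). Thus the exponent of $\mathcal C(d)$ drops from two to one, the power of $1/\beta$ disappears, and the norm is optimized automatically. The price is randomization and a power of $\ln n$.

Three lines of earlier work bear on this result.

The first is acceleration in a fixed norm. For Euclidean norms, restarted accelerated methods converge linearly, with complexity linear in a condition measure [9], [19]. For the orthant with the $L_1$ norm, smoothing finds a separator of margin $\gamma$ in $O(\sqrt{\ln n}/\gamma)$ iterations [24], [26], and a linearly convergent primal-dual version is given in [25]. Karmarkar, O'Carroll and Sidford [15], [16] reduce the number of matrix-vector products for this separation problem to $\tilde O(\gamma^{-2/3})$, using low-rank models or sketched preconditioners. That exponent is optimal for deterministic methods [18]. For $L_p$ norms with $p>2$, the best black-box rate for smooth minimization in high dimension is essentially $T^{-1-2/p}$ [10]. This corresponds to $\mathcal C(d)^{2p/(p+2)}$, which is again quadratic at $p=\infty$.

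The second is the search for a good metric. Rescaling algorithms [3], [20] depend only logarithmically on a condition measure, but polynomially on the dimension. For linear equations, nearly optimal diagonal preconditioners can be computed [12]. AdaGrad [6] and its accelerated forms [7] learn a diagonal metric while they run. When a box containing a solution is known, they can be combined with Lemma 2.1 below to give a rate like that of Section 4. Scale-invariant online methods [17] need no box, but are not accelerated. We know of no earlier bound that is linear in $\mathcal C(d)$ and polylogarithmic in $n$ for a general absolute norm, even when the norm is given. Section 7 exhibits systems on which our bound is polynomially smaller than the condition number of every weighted $L_p$ norm.

The third supplies our tools. We obtain acceleration by combining iterate averaging with optimistic online learning, as in [2], [14], and we accumulate squared gradients block by block, as in [6]. These sums are controlled by the little Grothendieck inequality [22]. Our weights are chosen by a spectral filter, modeled on solvers for packing semidefinite programs [1], [21] and on trace-power arguments in robust statistics [5], [13]. The new point is an accounting in which the filter pays for its own changes of metric (Lemmas 3.1 and 4.1). This permits acceleration with no prior bound on any block of the solution or of the gradients.

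Section 2 collects assumptions and notation. Section 3 presents the filter, and Section 4 the accelerated method that uses it. Section 5 introduces a norm-free condition measure $\chi(d)$ and compares it with $\mathcal C(d)$. Section 6 contains algorithm NFCLS and the main result, Theorem 6.3. Section 7 discusses the strength and the limits of that theorem.

## 2 Preliminaries, Assumptions, and Notation

We work in real arithmetic, and count a root or a standard normal variate as one scalar operation.

**Assumption 1** *$X=X_1\times\dots\times X_N$ is a product of Euclidean spaces, and $C_X=C_1\times\dots\times C_N$, where each $C_i\subset X_i$ is a closed convex cone onto which we can project.*

The choice $N=1$ is allowed. For the orthant we take one-dimensional blocks, and the block-monotone norms are then exactly the absolute norms.

**Assumption 2** *$Y$ is Euclidean, and we can project onto $C_Y$.*

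The next assumption is used only for infeasible systems.

**Assumption 3** *We know unit vectors $\bar u_i\in X_i$ and a number $\beta_0\in(0,1]$ such that $\bar u_i^tx_i\ge\beta_0|x_i|$ for all $x_i\in C_i$ and all $i$.*

One can take $\beta_0=1$ for the orthant, $\beta_0=1/\sqrt2$ for second-order cones, and $\beta_0=1/\sqrt k$ for semidefinite blocks of order at most $k$. A block-monotone norm is a multiple of $|\cdot|$ on each block. Hence the normalized blocks of the vector $\bar u$ of Section 1 satisfy Assumption 3 with $\beta_0=\beta$.

Write $A=[A_1,\dots,A_N]$.

**Assumption 4** *$b\notin C_Y$, and no block $A_i$ is zero.*

This loses nothing. If $b\in C_Y$ then $x=0$ solves (1), and zero blocks can be deleted.

Let $P$ be the projection onto a closed convex cone $C$. By Moreau's decomposition, $P\theta-\theta$ lies in $C^*$ and is orthogonal to $P\theta$, and $|P\theta|=\operatorname{dist}(\theta,-C^*)$. Consequently
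$$|P(\theta+\delta)|\le|P\theta+\delta|, \tag{5}$$
$$|P\theta'|^2\ge|P\theta|^2+2(P\theta)^t(\theta'-\theta)+|P\theta'-P\theta|^2. \tag{6}$$
Indeed, the two sides of (6) differ by $2(P\theta)^t(P\theta'-\theta')\ge0$. We write $\Pi$ for the projection onto $C_Y^*$. It costs one projection onto $C_Y$, and it satisfies $\Pi y-y\in C_Y$ and $|\Pi y|=\operatorname{dist}(-y,C_Y)$.

We homogenize (1) by setting
$$M=[-b,A]=[M_0,M_1,\dots,M_N],\qquad K=R_+\times C_X.$$
Let $n_i$ be the dimension of block $i$, so that $\sum_{i=0}^Nn_i=n+1$. Let $P_i$ be the projection onto the $i$th factor of $K$. For $z\in R\times X$ define the norm
$$\|z\|_M=\max\{|Mz'|:\ |z_i'|\le|z_i|\text{ for all }i\}=\max_{|y|\le1}\sum_i|z_i|\,|M_i^ty|. \tag{7}$$
The algorithms never evaluate it.

Dividing $M_i$ by a positive number and multiplying $z_i$ by the same number changes none of $K$, $Mz$ and $\|z\|_M$. In Sections 3, 4 and 6 we therefore *normalize* $M$ so that every block has Frobenius norm one. This takes one pass over the data. The operator norm of $M_i$ then lies in $[n_i^{-1/2},1]$, and so
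$$\|z\|_M\le\sum_i|z_i|,\qquad |z_i|\le\sqrt{n_i}\,\|z\|_M. \tag{8}$$

For a positive semidefinite operator $W$ on $Y$, write $W[i]=\operatorname{tr}(M_i^tWM_i)$. The following is a form of the little Grothendieck inequality [22].

**Lemma 2.1** *For every $z$ and every $W\succeq0$,*
$$\sum_i|z_i|\sqrt{W[i]}\le\sqrt{\pi/2}\;\|z\|_M\sqrt{\operatorname{tr}W}.$$

**Proof:** Let $y$ be a centered Gaussian vector with covariance $W$. Then $|M_i^ty|^2$ is distributed as $W[i]\sum_j\lambda_j\xi_j^2$, where the $\xi_j$ are standard normal, $\lambda_j\ge0$ and $\sum_j\lambda_j=1$. By concavity of the square root,
$$E|M_i^ty|\ge\sqrt{W[i]}\sum_j\lambda_jE|\xi_j|=\sqrt{2W[i]/\pi}.$$
Now take expectations in $\sum_i|z_i||M_i^ty|\le\|z\|_M|y|$ and use $E|y|\le\sqrt{\operatorname{tr}W}$. ∎

The next inequality is also known; see [13].

**Lemma 2.2** *If $0\preceq H'\preceq H$ and $r\ge1$ is an integer, then $\operatorname{tr}\big((H')^r\big)\le\operatorname{tr}(H^{r-1}H')$.*

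**Proof:** Write $H'=H^{1/2}ZH^{1/2}$ with $0\preceq Z\preceq I$. The operator $Z^{1/2}HZ^{1/2}$ has the same spectrum as $H'$. Let $(e_j)$ be an orthonormal eigenbasis for it, and put $a_j=Z^{1/2}e_j$. Since $|a_j|\le1$, Jensen's inequality gives $(a_j^tHa_j)^r\le a_j^tH^ra_j$. Summing over $j$ yields $\operatorname{tr}((H')^r)\le\operatorname{tr}(ZH^r)=\operatorname{tr}(H^{r-1}H')$. ∎

Finally we fix the parameters
$$q=20+\lceil\log_2(n+1)\rceil,\qquad J=200q^2,\qquad \eta=\frac1{180q},\qquad \Gamma=5\cdot10^6q^3,$$
and the function $h(\omega)=\frac q{q+1}\omega^{1+1/q}$ on $\omega\ge0$. Note that
$$(n+1)2^{-q}\le2^{-20},\qquad h(\omega)\ge\tfrac14(\omega-2^{-q}). \tag{9}$$
The second inequality holds because $\omega^{1/q}\ge1/2$ whenever $\omega\ge2^{-q}$.

## 3 An Algorithm for Choosing Block Weights

Let $c,v\in R_+^{N+1}$. If $v_i>0$ whenever $c_i>0$, define weights $w(v)$ by
$$w_i(v)=\begin{cases}(c_i/v_i)^q&\text{if }c_i>0,\\ 0&\text{if }c_i=0.\end{cases}$$
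For any weights $w$, let $H(w)=\sum_iw_iM_iM_i^t$.

In Section 4 the weights are step sizes for the blocks, and a step is stable if $H(w)\preceq4I$. This can always be arranged by increasing $v$. However, an increase $\Delta v$ will cost $\operatorname{tr}W$, where $W$ is any operator with $W[i]\ge\Delta v_i$ for all $i$, and it will earn $\sum_ih(w_i)\Delta v_i$ at the new weights. The following algorithm achieves stability while keeping the cost within a factor $O(q^2)$ of the earnings.

**Algorithm WGT**

- *Data:* $(c,v)$, both nonnegative.
- *Initialization:* $v_i^{(0)}=\max\{v_i,c_i/4\}$ for all $i$.
- *Pass $j$, for $j=0,1,\dots,J$:*

  **Step 1** Let $w=w(v^{(j)})$ and $H_j=H(w)$. Draw a standard Gaussian vector $\xi\in Y$. If $H_j^q\xi=0$, set $\lambda_j=0$. Otherwise set
  $$y_j=\frac{H_j^q\xi}{|H_j^q\xi|},\qquad a_i=|M_i^ty_j|^2,\qquad\lambda_j=\sum_iw_ia_i.$$

  **Step 2** If $\lambda_j\le1$, go to *Termination*. Otherwise, if $j=J$, report failure.

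  **Step 3** Compute a weighted median $\delta_j$ of the ratios $v_i^{(j)}/a_i$, with weights $w_ia_i$. Thus each of the sets
  $$S=\{i:v_i^{(j)}\le\delta_ja_i\},\qquad U=\{i:v_i^{(j)}\ge\delta_ja_i\}$$
  carries at least half of the sum $\sum_iw_ia_i$. For all $i$, set
  $$v_i^{(j+1)}=v_i^{(j)}+\tfrac1q\min\{v_i^{(j)},\delta_ja_i\}.$$

- *Termination, at pass $k$:* If $v_i^{(k)}<c_i/2$ for some $i$, report failure. If $k=0$, set $v^+=v^{(0)}$. If $k>0$, let $l<k$ maximize $\delta_l$, and set
  $$v^+=\min\{v^{(k)},\lambda_l^{1/q}v^{(l+1)}\}$$
  componentwise. Return $v^+$ and $w^+=w(v^+)$.

A weighted median can be found in linear time, so WGT takes $O(qJ)=O(q^3)$ elementary steps. Only the current pass and the pass with the largest $\delta_j$ so far need to be stored.

The first lemma holds for every outcome of the random draws.

**Lemma 3.1** *If WGT does not report failure, then $v^+\ge v$, and there is $W\succeq0$ such that*
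$$v_i^+-v_i\le W[i]\ \text{ for all }i,\qquad \operatorname{tr}W\le56J\sum_ih(w_i^+)(v_i^+-v_i).$$

**Proof:** If the initialization changes $v_i$, then $v_i^{(0)}=c_i/4$. The termination test then gives $v_i^{(0)}-v_i\le c_i/4\le v_i^{(k)}-v_i^{(0)}$. Hence in all cases
$$v^+-v\le v^{(k)}-v\le2(v^{(k)}-v^{(0)}).$$
If $k=0$, then $v^+=v$ and we take $W=0$. Otherwise take $W=\frac2q\sum_{j<k}\delta_jy_jy_j^t$. By Step 3 we have $v_i^+-v_i\le W[i]$, and clearly $\operatorname{tr}W\le2J\delta_l/q$.

Let $w$, $a$ and $U$ be those of pass $l$. Since $\lambda_l>1$, we have $v^+\ge v^{(l+1)}\ge v$. In particular $v_i^+-v_i\ge\delta_la_i/q$ for $i\in U$. On the other hand $v^+\le\lambda_l^{1/q}(1+1/q)v^{(l)}$, so $w_i^+\ge w_i/(3\lambda_l)$. Using (9) and $a_i\le1$, we obtain
$$\sum_ih(w_i^+)(v_i^+-v_i)\ge\frac{\delta_l}{4q}\sum_{i\in U}\Big(\frac{w_i}{3\lambda_l}-2^{-q}\Big)a_i\ge\frac{\delta_l}{4q}\Big(\frac16-2^{-20}\Big)\ge\frac{\delta_l}{28q}.$$
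Comparing this with the bound on $\operatorname{tr}W$ completes the proof. ∎

**Lemma 3.2** *With probability at least $1/2$, WGT does not report failure and $H(w^+)\preceq4I$.*

**Proof:** We first bound the number of passes. Let $\Phi_j=\operatorname{tr}H_j^{2q+1}$ if pass $j$ is reached, and $\Phi_j=0$ otherwise. Condition on the state at the start of a pass $j<J$ with $H_j\ne0$. Define $S$ as in Step 3, whether or not the algorithm stops in this pass. Put
$$Z_i=w_i|M_i^tH_j^q\xi|^2,\qquad \pi_i=EZ_i=w_i\operatorname{tr}(M_i^tH_j^{2q}M_i).$$
Then $\sum_i\pi_i=\Phi_j$. Each $Z_i$ is a nonnegative combination of squares of standard normal variables, so $EZ_i^2\le3\pi_i^2$. By the median property and two uses of the Cauchy–Schwarz inequality,
$$\frac{\Phi_j}2\le E\sum_{i\in S}Z_i\le\sum_i\pi_i\sqrt{3\Pr(i\in S)}\le\Big(3\Phi_j\,E\sum_{i\in S}\pi_i\Big)^{1/2}.$$
Thus $E\sum_{i\in S}\pi_i\ge\Phi_j/12$.

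Step 3 increases no weight, and it multiplies the weights in $S$ by $(1+1/q)^{-q}\le1/2$. Lemma 2.2 therefore gives
$$\Phi_{j+1}\le\Phi_j-\tfrac12\sum_{i\in S}\pi_i.$$
This also holds if the algorithm stops, since then $\Phi_{j+1}=0$. Hence $E\Phi_{j+1}\le\frac{23}{24}E\Phi_j$.

Initially $\operatorname{tr}H_0\le(n+1)4^q\le8^q$. Failure in Step 2 requires $\lambda_J>1$, and hence $\Phi_J>1$. By Markov's inequality, its probability is at most
$$(23/24)^{200q^2}\,8^{q(2q+1)}<0.1.$$

Next we compare $\lambda_j=y_j^tH_jy_j$ with the largest eigenvalue of $H_j$. Let $\mu_1\ge\mu_2\ge\cdots$ be the nonzero eigenvalues, of which there are at most $n+1$. Let $\xi_1,\xi_2,\dots$ be the corresponding coordinates of $\xi$. If $\lambda_j<\mu_1/2$, then $\sum_r(\mu_r-\mu_1/2)\mu_r^{2q}\xi_r^2<0$. This implies $\xi_1^2<4^{-q}\sum_{r\ge2}\xi_r^2$, an event of probability at most $2^{-q}\sqrt{n+1}$. By (9), the probability that this happens in some pass is at most $(J+1)2^{-q/2-10}<0.1$.

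Outside these two events, WGT reaches *Termination*, and $H_j\preceq2\lambda_jI$ in every pass. In particular $H_k\preceq2I$, so
$$w_i(v^{(k)})\le\operatorname{tr}H_k\le2(n+1)\le2^q.$$
Thus $v_i^{(k)}\ge c_i/2$, and no failure is reported. If $k=0$ we are done. Otherwise $w^+\le w(v^{(k)})+w(v^{(l)})/\lambda_l$, whence $H(w^+)\preceq H_k+H_l/\lambda_l\preceq4I$. ∎

## 4 An Accelerated Algorithm for a Conic Least-Squares Problem

Given $g\in Y$ and $u\in R\times X$, consider minimizing
$$f(z)=\tfrac12|\Pi(Mz-g)|^2-u^tz=\tfrac12\operatorname{dist}(g-Mz,C_Y)^2-u^tz$$
over $z\in K$. The case $u=0$ will produce solutions of (1), and the case $g=0$ will produce solutions of (2).

The algorithm keeps a weighted sum $\theta$ of negative gradients and predicts the next term by the previous gradient. It projects the predicted sum onto $K$ and scales each block by a weight from WGT.

**Algorithm ACC**

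- *Data:* $(g,u,T)$, where $T$ is a positive integer.
- *Initialization:* $\bar z^0=0$, $y^0=\Pi(-g)$, $\theta^0=0$, $v^0=0$.
- *Iteration $k$, for $k=1,\dots,T$:* Let $\alpha_k=2k+1$.

  **Step 1** Set $\hat\theta=\theta^{k-1}+\alpha_k(u-M^ty^{k-1})$ and $c_i=|P_i\hat\theta_i|^2$.

  **Step 2** Run WGT on $(c,v^{k-1})$. If it reports failure, repeat Step 2. Otherwise set
  $$z_i^k=\eta\,w_i^+P_i\hat\theta_i,\qquad \bar z^k=\frac{k^2\bar z^{k-1}+\alpha_kz^k}{(k+1)^2},$$
  $$y^k=\Pi(M\bar z^k-g),\qquad p=\alpha_k(y^{k-1}-y^k).$$
  If $p^tH(w^+)p>4|p|^2$, discard these values and repeat Step 2.

  **Step 3** Set $\theta^k=\hat\theta+M^tp$ and $v_i^k=v_i^++12q|M_i^tp|^2$.

- *Output:* the last point $\bar z$ of the sequence $(\bar z^k)$, and $\bar y=\frac1{T^2+2T}\sum_{k=1}^T\alpha_ky^k$.

Observe that $\bar z\in K$ and $\bar y\in C_Y^*$, and that $\theta^k-\theta^{k-1}=\alpha_k(u-M^ty^k)$. The analysis uses the potential
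$$\Psi(\theta,v)=\frac\eta2\sum_i\sup_{\omega\ge0}\big\{\omega|P_i\theta_i|^2-v_ih(\omega)\big\}.$$
Write $\Psi_k=\Psi(\theta^k,v^k)$. Then $\Psi_0=0$, and the next lemma shows inductively that every $\Psi_k$ is finite.

**Lemma 4.1** *For every completed iteration there is $W_k\succeq0$ such that $v_i^k-v_i^{k-1}\le W_k[i]$ for all $i$, and*
$$\Psi_k-\Psi_{k-1}\le(z^k)^t(\theta^k-\theta^{k-1})+\frac{|p|^2}{18}-\frac{\operatorname{tr}W_k}\Gamma.$$

**Proof:** Write $w=w^+$. Since $v_i^+h'(w_i)=c_i$, the suprema in $\hat\Psi=\Psi(\hat\theta,v^+)$ are attained at $\omega=w_i$. Substitute these same values in the definition of $\Psi_{k-1}$ and apply (6). This gives
$$\Psi_{k-1}\ge\hat\Psi+(z^k)^t(\theta^{k-1}-\hat\theta)+\frac\eta2\sum_ih(w_i)(v_i^+-v_i^{k-1}). \tag{10}$$

We now bound $\Psi_k$ from above. Fix $i$ and $\omega\ge0$. Put $\delta=M_i^tp$ and $\ell=\delta^tP_i\hat\theta_i$, so that $|\ell|\le\sqrt{c_i}\,|\delta|$. Let $\bar\omega=\max\{\omega,w_i\}$. The function $h''(s)=s^{1/q-1}/q$ is decreasing, and $v_i^+\bar\omega^{1/q}\ge c_i$. Taylor's theorem therefore gives
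$$v_i^+h(\omega)\ge v_i^+h(w_i)+c_i(\omega-w_i)+\frac{c_i(\omega-w_i)^2}{2q\bar\omega},$$
where the last term is read as zero if $\bar\omega=0$. By the arithmetic-geometric mean inequality,
$$2(\omega-w_i)\ell-\frac{c_i(\omega-w_i)^2}{2q\bar\omega}\le2q\bar\omega|\delta|^2\le2q(\omega+w_i)|\delta|^2.$$
Also $|P_i\theta_i^k|^2\le c_i+2\ell+|\delta|^2$ by (5). Together these three inequalities yield
$$\omega|P_i\theta_i^k|^2-v_i^kh(\omega)\le w_ic_i-v_i^+h(w_i)+2w_i\ell+|\delta|^2\big(2qw_i+(2q+1)\omega-12q\,h(\omega)\big).$$
By (9), the factor multiplying $|\delta|^2$ is at most $2qw_i+3q2^{-q}$.

Take the supremum over $\omega$, sum over $i$, and multiply by $\eta/2$. The test in Step 2 gives $\sum_iw_i|M_i^tp|^2\le4|p|^2$, and (9) gives $2^{-q}\sum_i|M_i^tp|^2\le2^{-20}|p|^2$. Hence
$$\Psi_k\le\hat\Psi+(z^k)^t(\theta^k-\hat\theta)+5\eta q|p|^2. \tag{11}$$

Let $W$ be the operator of Lemma 3.1, and set $W_k=W+12q\,pp^t$. Then $v_i^k-v_i^{k-1}\le W_k[i]$. Since $5\eta q=1/36$, (10) and (11) give
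$$\Psi_k-\Psi_{k-1}\le(z^k)^t(\theta^k-\theta^{k-1})+\frac{|p|^2}{18}-\frac{|p|^2}{36}-\frac{\eta}{112J}\operatorname{tr}W.$$
The lemma follows because $\Gamma\ge432q$ and $\Gamma\ge112J/\eta$. ∎

**Lemma 4.2** *In every completed iteration,*
$$(k+1)^2f(\bar z^k)-k^2f(\bar z^{k-1})\le-\alpha_kg^ty^k-(z^k)^t(\theta^k-\theta^{k-1})-\frac{|p|^2}{18}.$$

**Proof:** The left side equals
$$\tfrac{\alpha_k}2|y^k|^2+\tfrac{k^2}2\big(|y^k|^2-|y^{k-1}|^2\big)-\alpha_ku^tz^k.$$
Apply (6) to $\Pi$, and use $k^2(\bar z^k-\bar z^{k-1})=\alpha_k(z^k-\bar z^k)$. This gives
$$\tfrac{k^2}2\big(|y^k|^2-|y^{k-1}|^2\big)\le\alpha_k(y^k)^tM(z^k-\bar z^k)-\tfrac{k^2}2|y^k-y^{k-1}|^2.$$
Since $\alpha_k\le3k$, we have $\frac{k^2}2|y^k-y^{k-1}|^2\ge|p|^2/18$. By Moreau's decomposition, $(y^k)^tM\bar z^k=|y^k|^2+g^ty^k$. Substitute these, and drop the term $-\alpha_k|y^k|^2/2$. ∎

**Theorem 4.1** *The output of ACC satisfies, for every $z\in K$,*
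$$(T+1)^2f(\bar z)+(T^2+2T)\big[g^t\bar y+(u-M^t\bar y)^tz\big]\le\tfrac12|g|^2+\Gamma\|z\|_M^2. \tag{12}$$

**Proof:** Let $\theta$ and $v$ denote the final values of $\theta^k$ and $v^k$, and let $W=\sum_kW_k$. Then $v_i\le W[i]$ and $\theta=(T^2+2T)(u-M^t\bar y)$. Add Lemmas 4.1 and 4.2 and sum over $k$. Since $f(0)\le|g|^2/2$, we obtain
$$(T+1)^2f(\bar z)+(T^2+2T)g^t\bar y+\Psi(\theta,v)+\frac{\operatorname{tr}W}\Gamma\le\tfrac12|g|^2. \tag{13}$$

Put $r_i=\big(\max\{|P_i\theta_i|^2-2v_i,0\}\big)^{1/2}$, so that $|P_i\theta_i|\le\sqrt{2v_i}+r_i$. We have $h(2^q)\le2^{q+1}$. The choices $\omega\in\{0,2^q\}$ therefore show that $\Psi(\theta,v)\ge\frac12\eta2^q\sum_ir_i^2$. For $z\in K$, Lemma 2.1 now gives
$$\begin{aligned}\theta^tz&\le\sum_i|z_i|\,|P_i\theta_i|\le\sum_i|z_i|\sqrt{2W[i]}+\sum_i|z_i|r_i\\&\le\sqrt\pi\,\|z\|_M\sqrt{\operatorname{tr}W}+\Psi(\theta,v)+\frac{\sum_i|z_i|^2}{2\eta2^q}.\end{aligned}$$
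The first term is at most $\operatorname{tr}W/\Gamma+\frac\pi4\Gamma\|z\|_M^2$. By (8) and (9), the last term is at most $q\|z\|_M^2$. Therefore
$$\theta^tz\le\Psi(\theta,v)+\frac{\operatorname{tr}W}\Gamma+\Gamma\|z\|_M^2,$$
and (12) follows from (13). ∎

**Remark 4.1** *Inequality (12) holds for every outcome of the random draws. By Lemma 3.2, each attempt at Step 2 is accepted with conditional probability at least $1/2$. Thus, whatever has happened before, an iteration of ACC takes $O(q^3)$ elementary steps in expectation. The operators $H(w)$ and $W_k$ are never formed, and the working storage is $O(m+n)$.*

## 5 Properties of a Norm-Free Condition Measure

In this section $M=[-b,A]$ is not normalized. The following definition is unaffected by normalization.

**Definition 5.1** *If (FP$_d$) is feasible, $\chi(d)$ is the least $\chi$ such that for every $g\in Y$ there is $z\in K$ with*
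$$g-Mz\in C_Y,\qquad\|z\|_M\le\chi|g|.$$
*If (FP$_d$) is infeasible, $\chi(d)$ is the least $\chi$ such that*
$$\|z\|_M\le\chi\operatorname{dist}(-Mz,C_Y)\qquad\text{for all }z\in K.$$
*If no such number exists, $\chi(d)=\infty$.*

Thus $\chi(d)$ measures cancellation among the terms $M_iz_i$, and it involves no norm on $X$ beyond the lengths of the blocks. Since $|Mz|\le\|z\|_M$, we have $\chi(d)\ge1$. In the feasible case this is seen by taking a unit vector $g\in-C_Y^*$, which exists by Assumption 4.

The next lemma is part of Renegar's characterization of $\rho(d)$ [23]. We include a proof. Fix any norm on $X$, and for $z=(\mu,x)$ let $\|z\|=|\mu|+\|x\|$.

**Lemma 5.1** *(a) If (FP$_d$) is feasible and $|g|<\rho(d)$, there is $z\in K$ with $\|z\|\le1$ and $g-Mz\in C_Y$.*

*(b) If (FP$_d$) is infeasible, then $\operatorname{dist}(-Mz,C_Y)\ge\rho(d)\|z\|$ for all $z\in K$.*

**Proof:** (a) The set $\{Mz+y:z\in K,\ \|z\|\le1,\ y\in C_Y\}$ is closed and convex. Suppose that it does not contain $g$. Then some unit vector $s$ satisfies $s^t(Mz+y)>s^tg\ge-|g|$ on this set. Hence $s\in C_Y^*$, $b^ts<|g|$, and $s^tAx+|g|\,\|x\|\ge0$ on $C_X$. By the minimax theorem, there is $\phi$ with $\|\phi\|_*\le|g|$ and $A^ts+\phi\in C_X^*$. Then $s$ solves (2) for the data $(A+s\phi^t,\ b-|g|s)$. This gives $\rho(d)\le|g|$, a contradiction.

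(b) Let $z=(\mu,x)\in K$ with $\|z\|=1$, let $y\in C_Y$, and put $g=Mz+y$. Choose $\phi$ with $\|\phi\|_*=1$ and $\phi^tx=\|x\|$. The data $A'=A-g\phi^t$, $b'=b+g$ satisfy $b'\mu-A'x=y$. If $\mu>0$, then $x/\mu$ is feasible for $(A',b')$. If $\mu=0$, then $x/\tau$ is feasible for $(A'+\tau b'\phi^t,b')$ for every $\tau>0$. In both cases $\rho(d)\le|g|$. ∎

**Proposition 5.1** *For every block-monotone norm on $X$, $\chi(d)\le\mathcal C(d)$. If $C_X=R^n_+$ with one-dimensional blocks, then also $\chi(d)\le\mathcal C(d)/\beta$ for every norm on $X$.*

**Proof:** For a block-monotone norm, (7) gives $\|z\|_M\le|b|\,|\mu|+\|A\|\,\|x\|\le\|d\|\,\|z\|$.

For the orthant with an arbitrary norm, the coordinate vectors satisfy $\|e_i\|\le\bar u^te_i/\beta$. Hence, for $z\in K$,
$$\|z\|_M\le|b|\mu+\sum_ix_i|Ae_i|\le\|d\|\,(\mu+\bar u^tx/\beta)\le\|d\|\,\|z\|/\beta.$$
Both claims now follow from Lemma 5.1 and homogeneity. ∎

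## 6 Algorithm NFCLS for Resolving a Conic Linear System

As in [8], we treat feasible and infeasible systems by two algorithms, and then run them side by side. Both use the familiar device of restarting on the current residual; compare [9], [25]. Put
$$T^*=\sqrt{12\Gamma}\,\chi(d)=O\big(q^{3/2}\chi(d)\big).$$
Neither algorithm needs to know $T^*$.

### 6.1 Algorithm FEAS

**Algorithm FEAS**

- *Data:* $(A,b,\epsilon)$.
- *Initialization:* Normalize $M$. Set $T=1$ and $z=(|b|,0)$, so that $Mz=-b$.

  **Step 1** Let $r=\Pi(Mz)$. If $|r|\le\epsilon$, undo the normalization to write $Mz=Ax-\mu b$, and return $x/\mu$.

  **Step 2** Run ACC on $(-r,0,T)$, obtaining $\bar z$.

  **Step 3** If $|\Pi(M(z+\bar z))|\le|r|/2$, replace $z$ by $z+\bar z$. Otherwise double $T$. Go to Step 1.

**Theorem 6.1** *Under Assumptions 1, 2 and 4, any output of FEAS is an $\epsilon$-solution of (FP$_d$). If (FP$_d$) is feasible and $\chi(d)<\infty$, then FEAS stops after an expected number*
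$$O\big(q^{9/2}\chi(d)\ln(2|b|/\epsilon)\big)$$
*of elementary steps.*

**Proof:** Only elements of $K$ are added to $z$, so $x\in C_X$ and $\mu\ge1$. At termination, $\operatorname{dist}(b-Ax/\mu,C_Y)=|r|/\mu\le\epsilon$.

Supp that (FP$_d$) is feasible and that $T\ge T^*$. Choose $z'\in K$ with $-r-Mz'\in C_Y$ and $\|z'\|_M\le\chi(d)|r|$. At $z'$ the bracket in (12) equals $\bar y^t(-r-Mz')$, which is nonnegative. Therefore
$$\operatorname{dist}(-r-M\bar z,C_Y)^2\le\frac{1+2\Gamma\chi(d)^2}{T^2}|r|^2\le\frac{|r|^2}4.$$
Now $-M(z+\bar z)=(r-Mz)+(-r-M\bar z)$, and $r-Mz\in C_Y$. So the test in Step 3 is passed.

It follows that $T<2T^*$ throughout, and that the rejected calls use fewer than $2T^*$ iterations of ACC in total. Initially $|r|\le|b|$, so at most $\lceil\log_2(|b|/\epsilon)\rceil$ calls are accepted. Remark 4.1 completes the proof. ∎

### 6.2 Algorithm INFEAS

Let $u^0=(1,\bar u_1,\dots,\bar u_N)$. We seek $s\in C_Y^*$ for which $M^ts$ nearly dominates $u^0$ on $K$.

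**Algorithm INFEAS**

- *Data:* $(A,b)$.
- *Initialization:* Normalize $M$. Set $T=1$ and $L=1+\lceil\log_2((n+1)/\beta_0)\rceil$.

  **Step 1** Set $s=0$.

  **Step 2** Repeat $L$ times: run ACC on $(0,\ u^0-M^ts,\ T)$, and replace $s$ by $s+\bar y$.

  **Step 3** If $s$ solves (FA$_d$), return $s$. Otherwise double $T$ and go to Step 1.

The test in Step 3 needs one projection, since $A^ts\in C_X^*$ exactly when the projection of $-A^ts$ onto $C_X$ is zero.

**Theorem 6.2** *Suppose that Assumptions 1–4 hold, that (FP$_d$) is infeasible, and that $\chi(d)<\infty$. Then INFEAS returns a solution of (FA$_d$) after an expected number*
$$O\big(q^{9/2}\chi(d)\ln(2n/\beta_0)\big)$$
*of elementary steps.*

**Proof:** Write $\chi=\chi(d)$, and define
$$\nu(u)=\max\{u^tz:\ z\in K,\ \|z\|_M\le1\}\ge0.$$
Consider a call of ACC on $(0,u,T)$ with $T\ge T^*$. By Definition 5.1,
$$f(\bar z)\ge\frac{\|\bar z\|_M^2}{2\chi^2}-\nu(u)\|\bar z\|_M\ge-\tfrac12\chi^2\nu(u)^2.$$
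For $R>0$, maximize the bracket in (12) over $z\in K$ with $\|z\|_M\le R$. Since $(T+1)^2\le\frac43(T^2+2T)$, we obtain
$$\nu(u-M^t\bar y)\le\frac{2\chi^2\nu(u)^2}{3R}+\frac{\Gamma R}{T^2}.$$
Take $R=4\chi^2\nu(u)$, or let $R\to0$ if $\nu(u)=0$. This gives
$$\nu(u-M^t\bar y)\le\big(\tfrac16+\tfrac13\big)\nu(u)=\tfrac12\nu(u).$$

By (8), $\nu(u^0)\le\sum_i\sqrt{n_i}\le n+1$. Hence, when $T\ge T^*$, Step 2 ends with $\nu(u^0-M^ts)\le\beta_0/2$. For nonzero $z\in K$, Assumption 3 and (8) then give
$$s^tMz\ge(u^0)^tz-\tfrac{\beta_0}2\|z\|_M\ge\tfrac{\beta_0}2\|z\|_M>0.$$
Thus $b^ts<0$ and $A^ts\in C_X^*$. Also $s\in C_Y^*$, because it is a sum of elements of that cone.

The algorithm therefore stops with $T<2T^*$, after fewer than $4LT^*$ iterations of ACC. Remark 4.1 completes the proof. ∎

### 6.3 Algorithm NFCLS

**Algorithm NFCLS**

- *Data:* $(A,b,\epsilon)$.

  **Step 1** Alternate between elementary steps of FEAS and of INFEAS. Return the first output that either produces.

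**Theorem 6.3** *Suppose that Assumptions 1–4 hold, that $0<\epsilon\le|b|$, and that $\chi(d)<\infty$. With probability one, NFCLS returns an $\epsilon$-solution of (FP$_d$) or a solution of (FA$_d$). Its working storage is $O(m+n)$. Its expected number of elementary steps is*
$$O\left(\chi(d)\,\ln^{9/2}(2n)\,\ln\frac{2|b|}\epsilon\right) \tag{14}$$
*if (FP$_d$) is feasible, and*
$$O\left(\chi(d)\,\ln^{9/2}(2n)\,\ln\frac{2n}{\beta_0}\right) \tag{15}$$
*if it is infeasible. The implied constants are absolute. Moreover,*
$$\chi(d)\le\inf\big\{\mathcal C(d):\ \text{the norm on }X\text{ is block-monotone}\big\}.$$
*If $C_X=R^n_+$ with one-dimensional blocks, one can take $\beta_0=1$, and in addition $\chi(d)\le\mathcal C(d)/\beta$ for every norm on $X$.*

**Proof:** Alternation at most doubles the bounds of Theorems 6.1 and 6.2, and $q=O(\ln(2n))$. The storage bound follows from Remark 4.1. The inequalities for $\chi(d)$ are Proposition 5.1. ∎

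## 7 Discussion

**Discussion of the complexity bound.** Take $C_X=R^n_+$, with any closed convex cone $C_Y$ and any norm on $X$. Up to logarithmic factors, (14) and (15) are at most the square roots of the bounds (3). For the $L_p$ norm, the leading factor falls from $n^{2-2/p}\mathcal C(d)^2$ to $\mathcal C(d)$. Theorem 6.1 does not use Assumption 3, so it also covers feasible systems with free variables.

The dependence of (14) on $\chi(d)$ and $\epsilon$ matches a known lower bound. A nonsingular linear system is the case $C_X=R^n$, $C_Y=\{0\}$, and then $\chi(d)$ is at most the spectral condition number $\kappa$ of $A$. In large dimension, such systems require $\Omega(\kappa\ln(|b|/\epsilon))$ products with $A$ and $A^t$ in the worst case [4].

**No weighted $L_p$ norm gives the same bound.** A weighted $L_p$ norm has the form $\|x\|=\|(x_i/\gamma_i)_i\|_p$, with $\gamma>0$ and $1\le p\le\infty$.

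Let $k$ be the fifth power of a positive integer. Let $e_0,\dots,e_k$ be an orthonormal basis of $Y$, and put $\bar e=k^{-1/2}\sum_{j\ge1}e_j$. Take $C_Y=\{0\}$, $C_X=R_+^{2k+3}$ and $b=e_0$. Let the columns of $A$ be
$$e_0+e_j\ \text{ and }\ -e_j\quad(1\le j\le k),\qquad e_0+\bar e,\qquad e_0,\qquad -e_0.$$

**Proposition 7.1** *For this system, $\chi(d)=O(k^{1/4})$. Every weighted $L_p$ norm has $\mathcal C(d)\ge k^{3/10}/2$. If $p=1$ or $p\ge2$, then $\mathcal C(d)\ge k^{1/2}/2$.*

**Proof:** Let $|g|=1$ and $\lambda=k^{-1/4}$. Give the column $e_0+\bar e$ the coefficient $k^{1/4}$. Give $e_0+e_j$ the coefficient $(g_j-\lambda)^+$, and give $-e_j$ the coefficient $(\lambda-g_j)^+$. This reproduces $g_j$ for every $j\ge1$.

Since $(g_j-\lambda)^+\le g_j^2/(4\lambda)$, the coefficients of the columns $e_0+e_j$ sum to at most $k^{1/4}/4$. The coefficients of the orthonormal columns $-e_j$ have Euclidean norm at most $k^{1/4}+1$. A coefficient $O(k^{1/4})$ on $e_0$ or $-e_0$ corrects the remaining coordinate. By (7), the resulting $z$ has $\|z\|_M=O(k^{1/4})$.

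Now fix a weighted $L_p$ norm, with conjugate exponent $p'$, and put $a=1/p'$. By Lemma 5.1(a),
$$\rho(d)\le\|(A^ty)^+\|_*\qquad\text{for every unit vector }y\perp b.$$
All columns have length at least one, so every $\gamma_i\le\|A\|$. The choice $y=-\bar e$ therefore gives
$$1/\mathcal C(d)\le k^{a-1/2}. \tag{16}$$
Since $\|A^te_0\|_*\le\|A\|$, the weights of the columns $e_0+e_j$ have $L_{p'}$ norm at most $\|A\|$. The $s$ smallest of them thus have $L_{p'}$ norm at most $(s/k)^a\|A\|$. Taking for $y$ the normalized sum of the corresponding $e_j$ gives
$$1/\mathcal C(d)\le(s/k)^as^{-1/2}+(s/k)^{1/2}. \tag{17}$$
For $p=1$ use (16), and for $p\ge2$ use (17) with $s=1$. For general $p$, use (16) if $a\le1/5$, and otherwise use (17) with $s=k^{2/5}$. ∎

On this family (14) is $\tilde O(k^{1/4})$ per digit of accuracy. Even after the best column scaling, a bound linear in the Euclidean condition number is of order at least $k^{1/2}$. A bound with exponent $2/3$ in the $L_1$ condition number, the exponent of [15], [16], is of order at least $k^{1/3}$. This is a comparison of guarantees, and not a lower bound on the running times of those methods.

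**What the theorem does not improve.** If the $L_1$ or the Euclidean norm is already the right one, elementary methods built for that norm have smaller logarithmic factors. In the $L_1$ case, the methods of [15], [16] can also use polynomially fewer matrix-vector products.

The algorithm of [8] is deterministic, has no logarithm of the dimension, and accepts any norm on any regular cone. It optimizes linear functions over a section of $C_X$, whereas we project onto $C_X$. For orthants and second-order cones both operations take linear time, and for semidefinite cones both follow from an eigenvalue decomposition. For general cones they may differ in cost, and methods built only on linear optimization cannot in general be accelerated [11].

For a semidefinite factor of $C_X$, Theorem 6.3 uses the Frobenius norm on that block. We do not know whether it extends to all unitarily invariant norms, or whether WGT can be derandomized. We have made no attempt to optimize the constants.
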